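# Two moduli determine high-probability aggregation under any loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model selection aggregation is the task of predicting almost as well as the best of $N$ given predictors from $n$ independent examples. Its optimal high-probability rate is known for bounded losses with enough curvature and for well-specified density estimation. What is the rate for an arbitrary, possibly unbounded loss, when none of the predictors needs to be correct? We answer this question up to universal constants for every loss with a closed convex superprediction set. At confidence $1-\delta$, with $\ln(N/\delta)\le n$, the minimax excess risk is of order $\omega(\ln(N/\delta)/n)+\kappa_N(\ln(1/\delta)/n)$. Here, $\omega$ is a modulus of smoothness of the Bayes risk, and $\kappa_N$ is the price of insuring against unobserved events. First, we construct an estimator attaining this rate with no boundedness or moment assumption. Second, we prove a matching lower bound on well-specified problems. In particular, every $\eta$-mixable loss admits the rate $\ln N\ln(1/\delta)/(\eta n)$, and misspecification costs at most a constant factor.

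## 1 Introduction

In *model selection aggregation* [20], we are given a dictionary of $N$ predictors and an i.i.d. sample of size $n$. We seek a predictor whose risk exceeds the smallest risk in the dictionary by as little as possible. How small this excess can be depends on the loss. For an $\eta$-mixable loss, such as the log loss, averaging the predictions of Vovk's aggregating algorithm [22] gives an expected excess risk of at most $\ln N/(\eta n)$, even if the loss is unbounded [2, 11].

A bound in expectation says little about a single run, because the excess risk can be negative. Indeed, Audibert [1] showed that such averages can have excess risk of order $n^{-1/2}$ with constant probability. Estimators with optimal deviations were then found for the squared loss and for strongly convex Lipschitz losses [1, 13, 14, 23], and later for bounded exp-concave losses [15, 10]. These guarantees deteriorate with the range of the loss. Unboundedness has a real effect: recent work on well-specified estimation in relative entropy shows that it changes the optimal rate [16, 9, 4]. To our knowledge, the optimal rate has remained open for the misspecified log loss, and no formula covering general losses has been available. Which properties of a loss decide how well we can aggregate with high probability?

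We show that two functions of the loss suffice. The minimax excess risk at confidence $1-\delta$ satisfies

$$
R(n,N,\delta)\asymp\omega\Big(\frac{\ln(N/\delta)}{n}\Big)+\kappa_N\Big(\frac{\ln(1/\delta)}{n}\Big), \tag{1}
$$

with constants that depend on neither the loss nor the outcome space. The first term measures the cost of confusing two nearby distributions. The second accounts for events of probability about $\ln(1/\delta)/n$, which the sample misses with probability about $\delta$. The second term can dominate. For example, the binary squared and log losses have moduli $\omega$ of the same order but different minimax rates.

### 1.1 Organization

- §2 fixes the notation and recalls the duality between superprediction sets and Bayes risks.
- §3 defines the two moduli and states the characterization (1) as Theorem 5.
- §4 proves the upper bound. Theorem 7 analyzes a sequential estimator that gives a summable amount of weight back to poorly performing predictors. Corollary 8 treats mixable losses, and Proposition 12 extends the estimator to all losses.
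- §5 proves the lower bound, using only well-specified problems.
- §6 computes the rates for several losses, including the log loss with any number of labels.

## 2 Background

This section collects the divergences and the convex duality used later.

### 2.1 Notation

Let $[N]=\{1,\dots,N\}$, and adopt the conventions $0\cdot\infty=0$ and $e^{-\infty}=0$. The symbols $\lesssim$ and $\asymp$ hide universal constants only. The outcome space $\mathcal Y$ is an arbitrary nonempty set, and $\triangle(\mathcal Y)$ is the set of finitely supported probability measures on it. We write $\langle\mu,a\rangle=\sum_y\mu(y)a(y)$. Operations and inequalities between functions are pointwise.

For $p,q\in\triangle(\mathcal Y)$, put $m=(p+q)/2$, and put $z=(p-q)/(p+q)$ on the support of $m$. Let $\phi(z)=\frac12[(1+z)\ln(1+z)+(1-z)\ln(1-z)]$. The Jensen–Shannon divergence, triangular discrimination, Bhattacharyya coefficient, and total variation distance of $(p,q)$ are

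$$
\mathrm{JS}=\langle m,\phi(z)\rangle,\quad \chi=\langle m,z^2\rangle,\quad \mathrm{BC}=\langle m,\sqrt{1-z^2}\rangle=\sum_y\sqrt{p(y)q(y)},\quad \mathrm{TV}=\langle m,|z|\rangle .
$$

Both $\phi(z)$ and $1-\sqrt{1-z^2}$ lie between $z^2/2$ and $z^2$. Hence,

$$
\frac\chi2\le\mathrm{JS}\le\chi,\qquad \frac\chi2\le1-\mathrm{BC}\le\chi,\qquad \chi\le\mathrm{TV}\le\sqrt\chi. \tag{2}
$$

For $\gamma>0$, a positive probability vector $\mathbf w$, and $\mathbf a=(a_1,\dots,a_N)$, the *soft minimum* is

$$
M_\gamma(\mathbf w;\mathbf a)=-\gamma\ln\sum_iw_ie^{-a_i/\gamma}=\min_{\boldsymbol\zeta}\Big\{\sum_i\zeta_ia_i+\gamma\,\mathrm{KL}(\boldsymbol\zeta\|\mathbf w)\Big\}. \tag{3}
$$

The minimum is over probability vectors and is attained at $\zeta_i\propto w_ie^{-a_i/\gamma}$ if some $a_i$ is finite. In particular, $M_\gamma$ is non-decreasing in $\gamma$.

### 2.2 Superprediction sets and Bayes risks

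A *loss* is a function $\ell:\mathcal A\times\mathcal Y\to[0,\infty]$. Its *superprediction set* is

$$
\Gamma=\{a\in[0,\infty]^{\mathcal Y}\mid \ell(v,\cdot)\le a\text{ for some }v\in\mathcal A\}.
$$

Throughout, we assume that $\Gamma$ is convex, is closed in the product topology, and contains an everywhere finite function. The first two conditions hold if $\mathcal A$ is compact and convex and each $\ell(\cdot,y)$ is convex and lower semi-continuous. Convexity can always be arranged by allowing randomized predictions.

The *Bayes risk* of a finitely supported nonnegative measure $\mu$ is $\underline L(\mu)=\min_{a\in\Gamma}\langle\mu,a\rangle$. It is finite, concave, and positively homogeneous. The minimum is attained because $\Gamma$ is compact. The following standard fact is proved in Appendix A to cover infinite values.

**Lemma 1 (Duality).** *A function $u\in[0,\infty]^{\mathcal Y}$ belongs to $\Gamma$ if and only if $\langle p,u\rangle\ge\underline L(p)$ for all $p\in\triangle(\mathcal Y)$.*

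## 3 Aggregation and two moduli

We now define the minimax excess risk and the two moduli, and state how they are related.

### 3.1 Model selection aggregation

We identify a prediction with its loss function. Thus, a *predictor* is a map $g:\mathcal X\to\Gamma$, and $g(x,y)$ denotes its loss on $(x,y)$. Replacing a superprediction by a prediction below it can only reduce the loss, so this identification does not change the minimax problem. The *risk* of $g$ under a distribution $P$ is $\mathbb L(g)=\mathbb E_P\,g(X,Y)$.

Let $R(n,N,\delta)$ be the infimum of all $\epsilon\ge0$ with the following property. For each dictionary $f_1,\dots,f_N$, there is a possibly randomized estimator $\hat g$, based on $n$ i.i.d. examples, such that for every $P$,

$$
\mathbb L(\hat g)\le\min_{i\in[N]}\mathbb L(f_i)+\epsilon\quad\text{with probability at least }1-\delta .
$$

In this definition, $\mathcal X$ is countably infinite and $P$ is discrete, which avoids questions of measurability. Define $R^{\mathrm{ws}}\le R$ in the same way, with $P$ restricted to be *well-specified*, meaning that some $f_i$ minimizes the risk among all predictors.

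### 3.2 Moduli of smoothness and insurance

The *midpoint Jensen gap* of the Bayes risk is

$$
J(p,q)=\underline L\Big(\frac{p+q}2\Big)-\frac{\underline L(p)+\underline L(q)}2 .
$$

A nonnegative concave function on $[0,1]$ is at most twice its value at $1/2$. Therefore, for $\mu=\lambda p$ and $\nu=(1-\lambda)q$ with $\lambda\in[0,1]$,

$$
\underline L(\mu+\nu)-\underline L(\mu)-\underline L(\nu)\le2J(p,q). \tag{4}
$$

**Definition 2 (Modulus of smoothness).** For $r>0$, let
$$\omega(r)=\sup\{J(p,q)\mid p,q\in\triangle(\mathcal Y),\ \mathrm{JS}(p,q)\le r\}.$$

Bao and Takatsu [3] use the infimum of this gap over distant pairs to obtain surrogate regret bounds without differentiability. We need its supremum over statistically close pairs, as in the moduli of Donoho and Liu [6]. The next lemma is a counterpart of the quadratic scaling of Banach space moduli [7], and is proved in Appendix A.

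**Lemma 3 (Scaling).** *For all $r>0$ and $p,q\in\triangle(\mathcal Y)$,*
$$J(p,q)\le\omega(r)\max\{1,\,12\,\mathrm{JS}(p,q)/r\}.$$
*In particular, $\omega(\lambda r)\le12\lambda\,\omega(r)$ for $\lambda\ge1$.*

The second modulus involves $N$ predictions at once.

**Definition 4 (Modulus of insurance).** For $t\in(0,1]$, let $\kappa_N(t)$ be the infimum of all $\epsilon\ge0$ such that

$$
\min\Big\{\frac1N\sum_{i\in[N]}a_i+\epsilon,\ \ \min_{i\in[N]}a_i+\frac\epsilon t\Big\}\in\Gamma\qquad\text{for all }a_1,\dots,a_N\in\Gamma. \tag{5}
$$

A prediction satisfying (5) pays a premium of at most $\epsilon$ over the average loss. In return, it never loses more than $\epsilon/t$ against the best of the $N$ predictions. Note that (5) holds for every $\epsilon>\kappa_N(t)$.

### 3.3 Minimax excess risk

**Theorem 5 (Characterization).** *Let $N\ge2$, $\delta\in(0,1/16]$, and $n\ge\ln(N/\delta)$. Put $s=(\ln N)/n$ and $t=\ln(1/\delta)/n$. Then,*

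$$
R^{\mathrm{ws}}(n,N,\delta)\asymp R(n,N,\delta)\asymp\omega(s+t)+\kappa_N(t).
$$

*If one of these three quantities is infinite, so are the others.*

**Comparison: bounds for general losses.** Audibert [2] gives general upper and lower bounds in expectation and matches them for $L_q$-regression. Rakhlin and Sridharan [18] study online regret for convex Lipschitz losses. Their upper and lower bounds involve two different curvature functions, and match when these behave alike. Theorem 5 needs no such condition, allows unbounded losses, and determines the dependence on $\delta$.

## 4 Upper bounds: Aggregation without boundedness

We first analyze an estimator built on an abstract rule for combining predictions. We then construct such a rule from the two moduli.

### 4.1 An estimator with refunds

**Definition 6 (Substitution rule).** Let $B\ge\gamma>0$ and $\beta\ge0$. A *$(\gamma,B,\beta)$-rule* assigns a prediction $c\in\Gamma$ to each positive probability vector $\mathbf w$ and each $\mathbf a\in\Gamma^N$. We require that, at every outcome where some $a_i$ is finite,

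- (S1) $\sum_iw_i\exp\big((c-a_i-\beta)/\gamma\big)\le1$;
- (S2) $c\le a_i+\beta+B\lceil\log_N(2/w_i)\rceil$ for all $i\in[N]$.

Condition (S2) gives little protection against a predictor whose weight is very small. We therefore keep the weights from decaying quickly. Given a rule, set

$$
\Lambda=\ln\frac1\delta,\qquad \alpha=\Big(2+\frac{40B\Lambda}{\gamma\ln N}\Big)^{-1}\le\frac12 .
$$

Initialize $V_i=1$ and $k_i=1$ for $i\in[N]$, and repeat the following for $j=1,\dots,n$.

1. Let $g_j(x)$ be the output of the rule for the weights $w_i\propto V_i$ and the predictions $f_i(x)$.
2. Let $r_{i,j}=g_j(X_j,Y_j)-f_i(X_j,Y_j)-\beta$, and multiply $V_i$ by $1-\alpha+\alpha e^{r_{i,j}/\gamma}$. Skip this step if every $f_i(X_j,Y_j)$ is infinite.
3. (*Refund.*) For each $i$ with $V_i<k_i^{-2}$, double $V_i$ and increase $k_i$ by one.

The estimator is $\hat g=\frac1n\sum_jg_j$, which takes values in $\Gamma$ by convexity.

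Step 2 is the Soft-Bayes update [17]. The use of a second-order correction to offset martingale fluctuations follows [23, 10]. Step 3 is related to fixed share [8] and to lookback adjustments of capital processes [5]. Here, each refund lowers the regret bound against the refunded predictor by a fixed amount, while the range in (S2) grows only logarithmically in the number of refunds. The former pays for the latter.

**Theorem 7 (Deviation bound).** *Let $N\ge2$ and $\delta\in(0,1/2]$. For any $(\gamma,B,\beta)$-rule and any $P$, with probability at least $1-\delta$,*

$$
\mathbb L(\hat g)\le\min_{i\in[N]}\mathbb L(f_i)+\beta+\frac{8\gamma\ln N+360B\ln(1/\delta)}n .
$$

*This also holds for non-discrete $P$, provided that each $g_j(x,y)$ is jointly measurable in $(x,y)$ and the sample.*

**Proof.** We begin with the weights. Step 2 multiplies $V_i$ by at least $1/2$, so Step 3 restores the inequality $V_i\ge k_i^{-2}$. By (S1), Step 2 does not increase $\sum_iV_i$. The refunds to one predictor add at most $\sum_kk^{-2}<2$ in total. Thus, after every round,

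$$
\sum_iV_i\le3N\qquad\text{and}\qquad w_i\ge\frac1{3Nk_i^2}. \tag{6}
$$

Fix an index $i$ of smallest risk. We may assume that this risk is finite, so that almost surely no update is skipped. Write $r_j=r_{i,j}$, let $k$ be the final value of $k_i$, and define

$$\psi(r)=\frac\gamma\alpha\ln\big(1-\alpha+\alpha e^{r/\gamma}\big).$$

The final value of $V_i$ is $2^{k-1}\exp\big(\frac\alpha\gamma\sum_j\psi(r_j)\big)$. Hence, (6) gives

$$
\sum_{j=1}^n\psi(r_j)\le\frac\gamma\alpha\big(\ln(6N)-k\ln2\big). \tag{7}
$$

Next, we claim that

$$
-h\ln(1-r/h)\le\psi(r)\qquad\text{for }h\ge4\gamma\text{ and }r\le h/4. \tag{8}
$$

Both sides vanish at $r=0$. The reciprocals of their derivatives are $1-r/h$ and $1-(1-\alpha)(1-e^{-r/\gamma})$, respectively. It therefore suffices to show that $(1-\alpha)(1-e^{-r/\gamma})-r/h$ has the sign of $r$. For $r\le0$, this function is at most $r/(2\gamma)-r/h\le0$. On $[0,h/4]$, it is concave, vanishes at $0$, and is at least $(1-e^{-1})/2-1/4>0$ at $h/4$. This proves (8).

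We now pass from the sample to the risk. Let $d_j=\lceil\log_N(6Nk_i^2)\rceil$, with $k_i$ evaluated before round $j$. This sequence is predictable and non-decreasing. By (S2) and (6), we have $r_j\le Bd_j$. Moreover, $r_j\ge-f_i(X_j,Y_j)-\beta$, so $r_j$ is integrable given the past, with conditional mean

$$\bar r_j=\mathbb L(g_j)-\mathbb L(f_i)-\beta.$$

For each integer $d\ge1$, define

$$
E_d=\prod_{j\le n:\ d_j\le d}\Big(1-\frac{r_j}{4Bd}\Big)\exp\Big(\frac{\bar r_j}{4Bd}\Big).
$$

Each factor is positive and has conditional mean at most one, because $(1-x)e^x\le1$. By Markov's inequality and a union bound, with probability at least $1-\delta$ we have $E_d\le2^d/\delta$ for all $d$.

On this event, take $d=\lceil\log_N(6Nk^2)\rceil$, so that every round appears in $E_d$. Taking logarithms and using (8) with $h=4Bd$, then (7) and $\Lambda\ge\ln2$, we obtain

$$
\sum_j\bar r_j\le4B\Lambda\,d(d+1)+\frac\gamma\alpha\big(\ln(6N)-k\ln2\big). \tag{9}
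$$

Since $d\le4.6+2\log_Nk$ and $(\ln k)^2\le4k/e^2$,

$$
d(d+1)\le(5.1+2\log_Nk)^2\le53+8(\log_Nk)^2\le53+\frac{6.5\,k}{\ln N}.
$$

Recall that $\gamma/\alpha=2\gamma+40B\Lambda/\ln N$. As $4\cdot6.5<40\ln2$, the terms proportional to $k$ in (9) have a negative sum. Using $\ln(6N)\le3.6\ln N$ for the remaining terms gives

$$
\sum_j\bar r_j\le212B\Lambda+7.2\gamma\ln N+144B\Lambda .
$$

The theorem follows from $\mathbb L(\hat g)=\frac1n\sum_j\mathbb L(g_j)$. $\square$

A loss is *$\eta$-mixable* if $M_{1/\eta}(\mathbf w;\mathbf a)\in\Gamma$ for all $\mathbf w$ and all $a_i\in\Gamma$ [22]. In this case, the soft minimum satisfies (S1) with $\gamma=1/\eta$ and $\beta=0$. It is at most $a_i+\gamma\ln(1/w_i)$, so it also satisfies (S2) with $B=\gamma\log_2N$.

**Corollary 8 (Mixable losses).** *For an $\eta$-mixable loss, $N\ge2$, and $\delta\in(0,1/2]$, the estimator has excess risk at most $C\ln N\ln(1/\delta)/(\eta n)$ with probability at least $1-\delta$, where $C$ is universal.*

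In particular, let $p_1,\dots,p_N$ be arbitrary densities on a measurable space. The loss $-\ln(p/\sum_ip_i)$ is nonnegative and $1$-mixable on their convex hull, and the rule simply outputs the mixture $\sum_iw_ip_i$. Let $\hat p$ be the average of the $n$ mixtures. For every $P$, with probability at least $1-\delta$,

$$
\mathrm{KL}(P\|\hat p)\le\min_i\mathrm{KL}(P\|p_i)+C\,\frac{\ln N\,\ln(1/\delta)}n. \tag{10}
$$

The weights of $\hat p$ are computed in $O(nN)$ operations.

**Comparison: density aggregation.** Compton et al. [4] determine the optimal high-probability rate when the true density belongs to the dictionary. The bound (10) does not need this assumption and has leading constant one. For $\eta$-exp-concave losses with differences bounded by $b$, Proposition 3 of [10] gives a bound of order $[\eta^{-1}\ln(N/\delta)+b\ln(1/\delta)]/n$. Applying it after smoothing each density with the uniform mixture yields (10) with $\ln(Nn)$ in place of $\ln N$. The refunds remove this dependence on $n$.

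### 4.2 From the moduli to a substitution rule

We use three lemmas, all proved in Appendix A. The first turns the modulus of smoothness into approximate mixability at midpoints.

**Lemma 9 (Mixability at midpoints).** *If $\epsilon>\omega(r)$, then $M_{96\epsilon/r}\big((\frac12,\frac12);(a,b)\big)+2\epsilon\in\Gamma$ for all $a,b\in\Gamma$.*

Iterating this statement along a balanced tree would multiply the additive error by $\log_2N$. The second lemma avoids that factor.

**Lemma 10 (From midpoints to all weights).** *Suppose that $M_\gamma\big((\frac12,\frac12);(a,b)\big)+\beta\in\Gamma$ for all $a,b\in\Gamma$, and put $\gamma'=\gamma+\beta/\ln2$. Then, $M_{2\gamma'}(\mathbf w;\mathbf a)+4\beta\in\Gamma$ for every positive probability vector $\mathbf w$ and every $\mathbf a\in\Gamma^N$.*

The third lemma extends insurance from uniform weights to arbitrary weights.

**Lemma 11 (Weighted insurance).** *Let $\epsilon>\kappa_N(t)$. For every positive probability vector $\mathbf w$ and $b_1,\dots,b_N\in\Gamma$, there is $c\in\Gamma$ such that*

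$$
c\le\sum_iw_ib_i+2\epsilon\qquad\text{and}\qquad c\le b_i+\frac\epsilon t\Big\lceil\log_N\frac2{w_i}\Big\rceil\quad\text{for all }i .
$$

**Proposition 12 (Existence of a rule).** *Let $r,t\in(0,1]$, $\epsilon_1>\omega(r)$, and $\epsilon_2>\kappa_N(t)$. There is a $(\gamma,B,\beta)$-rule with*

$$
\gamma=\frac{400\epsilon_1}r,\qquad B=\gamma+\frac{\epsilon_2}t,\qquad\beta=8\epsilon_1+2\epsilon_2 .
$$

**Proof.** We move each prediction halfway toward the aggregate, much as in the shifted losses of [10], and then insure the results. Let $\mathbf e_i$ be the $i$-th standard basis vector. Since $2(96\epsilon_1/r+2\epsilon_1/\ln2)\le\gamma/2$, Lemmas 9 and 10 show that

$$
b_i=M_{\gamma/2}\Big(\frac{\mathbf w+\mathbf e_i}2;\mathbf a\Big)+8\epsilon_1\in\Gamma .
$$

Let $c$ be given by Lemma 11 with $\epsilon=\epsilon_2$. Then, (S2) follows from $b_i\le a_i+\frac\gamma2\ln2+8\epsilon_1$.

To verify (S1), fix an outcome where some $a_i$ is finite. Put $M=M_{\gamma/2}(\mathbf w;\mathbf a)$ and $\lambda_i=e^{2(M-a_i)/\gamma}$, so that $\sum_iw_i\lambda_i=1$. Since $b_i=M-\frac\gamma2\ln\frac{1+\lambda_i}2+8\epsilon_1$, we have

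$$
c-\beta\le M+\frac\gamma2v,\qquad\text{where}\quad v=-\sum_iw_i\ln\frac{1+\lambda_i}2 .
$$

For $\lambda\ge0$,

$$
\ln\frac{1+\lambda}2\ge\frac{\lambda-1}{\lambda+1}=\frac{\lambda-1}2-\frac{(\lambda-1)^2}{2(\lambda+1)}\ge\frac{\lambda-1}2-(\sqrt\lambda-1)^2 .
$$

Thus, $v\le2(1-u)$ for $u=\sum_iw_i\sqrt{\lambda_i}$. The left-hand side of (S1) is at most $ue^{v/2}\le ue^{1-u}\le1$. $\square$

**Proof of the upper bound in Theorem 5.** We may assume that both moduli are finite. Apply Proposition 12 with $r=s+t\le1$. Theorem 7 gives

$$
R\le\beta+8\gamma s+360Bt\le(8+360\cdot400)\epsilon_1+362\epsilon_2 .
$$

Let $\epsilon_1\downarrow\omega(s+t)$ and $\epsilon_2\downarrow\kappa_N(t)$. $\square$

## 5 Lower bounds: Necessity of both moduli

We bound $R^{\mathrm{ws}}=R^{\mathrm{ws}}(n,N,\delta)$ from below by each modulus in turn. The assumptions and notation of Theorem 5 are in force.

### 5.1 Nearby distributions

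The first bound uses Assouad's method, which Audibert [2] combined with Jensen gaps of the Bayes risk. We use Le Cam's inequality: the two error probabilities of any test between $P$ and $Q$ sum to at least $\mathrm{BC}(P,Q)^2/2$ [21, Chapter 2].

**Proposition 13.** *We have $\omega(s+t)\lesssim R^{\mathrm{ws}}$.*

**Proof.** Fix an integer $d\in[1,\log_2N]$, a number $r\in(0,d/4]$, and $p_0,p_1$ with $\mathrm{JS}(p_0,p_1)\le r$. For $\sigma\in\{0,1\}^d$, let $P_\sigma$ draw $X$ uniformly from $[d]$ and then $Y\sim p_{\sigma_X}$. The dictionary contains a Bayes predictor for each $P_\sigma$, with repetitions if necessary.

For any $a\in\Gamma$, the regrets $\langle p_0,a\rangle-\underline L(p_0)$ and $\langle p_1,a\rangle-\underline L(p_1)$ are nonnegative and sum to at least $2J(p_0,p_1)$. Let $\hat\sigma_x$ index the smaller regret of $\hat g(x)$, and let $F$ be the fraction of coordinates with $\hat\sigma_x\ne\sigma_x$. Then, the excess risk is at least $F\cdot J(p_0,p_1)$.

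If $\sigma$ and $\sigma'$ differ in one coordinate, then $\mathrm{BC}(P_\sigma,P_{\sigma'})\ge1-2r/d$ by (2). Averaging Le Cam's inequality over such pairs shows that some $\sigma$ satisfies

$$
\mathbb E_\sigma F\ge\frac14\Big(1-\frac{2r}d\Big)^{2n}\ge\frac14e^{-8nr/d}.
$$

First, take $d=1$ and $r=t/20$. Then, $F=1$ with probability at least $\delta^{0.4}/4>\delta$, so $R^{\mathrm{ws}}\ge\omega(t/20)$.

Second, take $d=\lfloor\log_2N\rfloor$ and $r=d/(40n)\ge s/60$. Then, $\mathbb E_\sigma F\ge1/5$, so $F\ge1/10$ with probability at least $1/9>\delta$. Thus, $R^{\mathrm{ws}}\ge\omega(s/60)/10$.

Lemma 3 now gives $\omega(s+t)\lesssim\omega(\max\{s,t\}/60)\le10R^{\mathrm{ws}}$. $\square$

### 5.2 Unobserved events

The second bound hides the identity of the best predictor in an event of probability at most $t/4$. For the log loss, constructions of this kind appear in [16, 9]. For a general loss, we obtain the distributions by duality. An estimator may give up on a fraction of the dictionary, so we must show that every half of the dictionary remains hard.

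**Proposition 14.** *We have $\kappa_N(t)\le8R^{\mathrm{ws}}+72\,\omega(t)$.*

**Proof.** Assume that the right-hand side is finite, and let $0\le\epsilon<\kappa_N(t)$. For some $a_1,\dots,a_N\in\Gamma$, the function $u$ in (5) is not in $\Gamma$. By Lemma 1, there is $p\in\triangle(\mathcal Y)$ with $\underline L(p)>\langle p,u\rangle$.

Decompose $p=\mu_0+\mu_1+\dots+\mu_N$, where $u=\frac1N\sum_ia_i+\epsilon$ on the support of $\mu_0$, and $u=a_j+\epsilon/t$ on the support of $\mu_j$ for $j\in[N]$. Let $\theta$ be the total mass of $\mu_1,\dots,\mu_N$, and put

$$
D=1-\theta+\frac\theta t\ge\max\Big\{1,\frac\theta t\Big\},\qquad \nu_j=\frac{\mu_0}N+\mu_j,\qquad\nu_S=\sum_{j\in S}\nu_j .
$$

Define the regrets $\rho_j(a)=\langle\nu_j,a\rangle-\underline L(\nu_j)\ge0$, and for $S\subseteq[N]$ let

$$
G(S)=\min_{a\in\Gamma}\sum_{j\in S}\rho_j(a)=\underline L(\nu_S)-\sum_{j\in S}\underline L(\nu_j).
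$$

The function $G$ is non-decreasing in $S$. Since $\nu_{[N]}=p$ and $\langle p,u\rangle=\sum_j\langle\nu_j,a_j\rangle+\epsilon D$, we have $G([N])>\epsilon D$.

Let $|S|=\lceil N/2\rceil$. Both $S$ and $S^c$ have at least $N/3$ elements. If $\nu_S$ and $\nu_{S^c}$ are nonzero, their normalizations therefore both dominate $\mu_0/(1+2\theta)$, and are within total variation distance $3\theta$ of each other. By (2), (4), and Lemma 3,

$$
G([N])-G(S)-G(S^c)=\underline L(p)-\underline L(\nu_S)-\underline L(\nu_{S^c})\le72\,\omega(t)D .
$$

This is trivial if one of the two measures is zero. For a uniformly random $S$ of this size, monotonicity gives $\mathbb EG(S^c)\le\mathbb EG(S)$. Hence,

$$
\mathbb EG(S)\ge\frac D2\big(\epsilon-72\,\omega(t)\big). \tag{11}
$$

We now construct the problem. The inputs are the permutations $x$ of $[N]$ and one further point $*$. Fix $y_0\in\mathcal Y$, put $\tau=1/(4D)$, and define probability distributions

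$$
P_i(x,y)=\frac{\tau N}{N!}\,\nu_{x(i)}(y),\qquad P_i(*,y_0)=1-\tau .
$$

Let $f_i$ be a Bayes predictor for $P_i$. The excess risk of any $g$ under $P_i$ is at least $\tau N\,\mathbb E_x\rho_{x(i)}(g(x))$, where $x$ is a uniformly random permutation. Take any $I\subseteq[N]$ of size $\lceil N/2\rceil$. By (11), the average of these excess risks over $i\in I$ is at least

$$
\tau\,\mathbb E_xG(x(I))\ge\frac{\epsilon-72\,\omega(t)}8. \tag{12}
$$

The parts of $P_i$ coming from $\mu_0$ and $*$ do not depend on $i$. Thus, there is one distribution $Q$ with $P_i\ge(1-\tau\theta)Q$ for all $i$. Since $\tau\theta\le t/4$, we have $P_i^{\otimes n}\ge\sqrt\delta\,Q^{\otimes n}$.

Suppose that an estimator has excess risk at most $\epsilon'$ with probability at least $1-\delta$ under each $P_i$. Run it on a sample from $Q$. For each $i$, its excess risk under $P_i$ exceeds $\epsilon'$ with probability at most $\sqrt\delta\le1/4$. Some realization therefore has excess risk at most $\epsilon'$ for at least $\lceil N/2\rceil$ indices. By (12), $\epsilon\le8\epsilon'+72\,\omega(t)$, which proves the claim. $\square$

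Propositions 13 and 14 give $\omega(s+t)+\kappa_N(t)\lesssim R^{\mathrm{ws}}\le R$. This completes the proof of Theorem 5.

## 6 Examples

Table 1 lists the moduli and rates for several losses under the assumptions of Theorem 5. The first two rows recover known rates.

**Table 1.** The entries for $\omega$ and $R$ hold up to universal constants, with $r,t\in(0,1]$.

| Loss | $\omega(r)$ | $\kappa_N(t)$ | $R(n,N,\delta)$ |
|---|---|---|---|
| Squared, on $[0,1]$ | $r$ | $\le t$ | $\ln(N/\delta)/n$ |
| Binary 0-1, randomized | $\sqrt r$ | $\le t$ | $\sqrt{\ln(N/\delta)/n}$ |
| Log, $K$ labels | $r$ | $\asymp t\ln\min\{N,K/t\}$ | See (13) |
| Exponential | $\sqrt r$ | $\le\sqrt t$ | $\sqrt{\ln(N/\delta)/n}$ |

**Bounded losses.** If $\ell$ takes values in $[0,b]$, the average of $N$ predictions is within $b$ of their minimum. Hence, $\kappa_N(t)\le bt$. Lemma 3 gives $\omega(r)\ge r\,\omega(1)/12$ for $r\le1$. Thus, if $\omega(1)>0$, the rate is $\omega(\ln(N/\delta)/n)$ up to a constant depending on the loss.

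For the binary 0-1 loss, $\underline L(p)=\min_yp(y)$, so $J\le\mathrm{TV}/2\lesssim\sqrt{\mathrm{JS}}$. The Bernoulli distributions with means $(1\pm\sqrt r)/2$ give $\omega(r)\ge\sqrt r/2$.

**Mixable losses.** Let the loss be $\eta$-mixable. Apply (3) with equal weights to Bayes predictions for $p$ and $q$, choosing $\boldsymbol\zeta=(p(y),q(y))/(p(y)+q(y))$ at the outcome $y$. Averaging over $(p+q)/2$ gives $J\le\mathrm{JS}/\eta$, and so $\omega(r)\le r/\eta$. This covers the squared loss, which is $2$-mixable on $[0,1]$. The soft minimum with uniform weights is at most both $\frac1N\sum_ia_i$ and $\min_ia_i+(\ln N)/\eta$. Hence, $\kappa_N(t)\le(t\ln N)/\eta$.

**Log loss.** For $\mathcal Y=[K]$ with $K\ge2$, we have $\Gamma=\{u\mid\sum_ye^{-u(y)}\le1\}$ and $\omega(r)=\min\{r,\ln2\}$. Mixability gives $\kappa_N(t)\le t\ln N$. Moreover, for $\epsilon=t\ln(2K/t)$, the function $u$ in (5) satisfies

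$$\sum_ye^{-u(y)}\le e^{-\epsilon}+Ke^{-\epsilon/t}\le e^{-t}+t/2\le1.$$

Thus, $\kappa_N(t)\le2t\ln\min\{N,K/t\}$.

Conversely, suppose that (5) holds with $\epsilon=tz$. Predicting point masses on $\min\{N,K\}$ different labels gives $z\ge\ln\min\{N,K\}\ge\ln2$. Next, let $N-1$ predictions be the point mass at $1$, and let the last be uniform on $\{1,2\}$. Then, $u(1)\le1/N+tz$ and $u(2)\le\ln2+z$, which imply

$$
e^{-z}\le2\Big(\frac1N+tz\Big)\le e^{2z}\max\Big\{\frac1N,t\Big\}.
$$

Hence, $3z\ge\ln\min\{N,1/t\}$. Adding the two bounds gives $4z\ge\ln\min\{N,K/t\}$. By Theorem 5,

$$
R(n,N,\delta)\asymp\frac1n\left[\ln N+\ln\frac1\delta\cdot\ln\min\Big\{N,\frac{Kn}{\ln(1/\delta)}\Big\}\right]. \tag{13}
$$

Even for two labels and a well-specified dictionary, the rate $\ln(N/\delta)/n$ is therefore unattainable in general. Since the squared loss has a modulus $\omega$ of the same order, $\omega$ alone cannot determine the rate.

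**Exponential loss.** Let $\ell(v,y)=e^{-yv}$ for $v\in[-\infty,\infty]$ and $y=\pm1$. This loss is neither bounded nor mixable. A positive function $u$ belongs to $\Gamma$ exactly when $u(1)u(-1)\ge1$.

Take $\epsilon=\sqrt t$ in (5). Both coordinates of the resulting function $u$ are at least $\sqrt t$. If either is given by the second term, it is at least $1/\sqrt t$, and so $u\in\Gamma$. Otherwise, $u$ dominates the average of the $a_i$, and again $u\in\Gamma$. Hence, $\kappa_N(t)\le\sqrt t$.

The Bayes risk is $\underline L(p)=(\sqrt{p(1)}+\sqrt{p(-1)})^2-1$. For $m=(p+q)/2$, we obtain $|\underline L(p)-\underline L(m)|\le4\|\sqrt p-\sqrt m\|_2\le4\sqrt{\chi(p,q)}$, so $\omega(r)\lesssim\sqrt r$. The pair $(1,0)$ and $(1-r,r)$ gives $\omega(r)\ge(\sqrt2-1)\sqrt r$. Thus, the minimax rate is $\sqrt{\ln(N/\delta)/n}$, with no assumption on the scores in the dictionary.

## 7 Conclusion

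We determined the high-probability minimax excess risk of model selection aggregation, up to universal constants, for every loss with a closed convex superprediction set. The rate is the sum of a modulus of smoothness of the Bayes risk and a modulus of insurance, and it is the same with or without misspecification. For mixable losses, an explicit one-pass estimator gives a bound free of the range of the loss.

Several questions remain. Our estimator depends on $\delta$, and we do not know for which losses one estimator can be optimal at all confidence levels. The rule of Proposition 12 need not be efficiently computable for a general loss. Finally, we have not optimized the constants.

## Appendix A. Deferred proofs

**Proof of Lemma 1.** Necessity is immediate. For sufficiency, take a nonempty finite set $F\subseteq\{y\mid u(y)<\infty\}$, and let

$$\Gamma_F=\{v\in\mathbb R^F\mid a|_F\le v\text{ for some }a\in\Gamma\}.$$

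This set is nonempty, convex, and closed under increasing coordinates. It is closed because $\Gamma$ is compact. If $u|_F\notin\Gamma_F$, strict separation gives a probability vector $p$ on $F$ with $\langle p,u\rangle<\inf_{v\in\Gamma_F}\langle p,v\rangle$. All $v\in\Gamma_F$ are nonnegative, so the inequality persists after mixing a little of the uniform distribution into $p$. Once $p$ has full support on $F$, the infimum equals $\underline L(p)$, a contradiction.

Thus, the closed sets $\{a\in\Gamma\mid a\le u\text{ on }F\}$ have the finite intersection property. By compactness, some $a\in\Gamma$ satisfies $a\le u$, and so $u\in\Gamma$. $\square$

**Proof of Lemma 3.** Suppose that $\mathrm{JS}(p,q)>r$, since the claim is otherwise immediate. With $m=(p+q)/2$, expanding the definition gives

$$
J(p,q)=J(p,m)+J(m,q)+2J\Big(\frac{p+m}2,\frac{m+q}2\Big).
$$

The same identity holds for $\mathrm{JS}$, which is the midpoint Jensen gap of the Shannon entropy. Each of the three new pairs has difference $(p-q)/2$ and a midpoint between $m/2$ and $3m/2$. Its value of $\chi$ therefore lies between $\chi(p,q)/6$ and $\chi(p,q)/2$. By (2), its value of $\mathrm{JS}$ is at least $\mathrm{JS}(p,q)/12$.

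Apply the identity repeatedly to every pair with $\mathrm{JS}>r$. The process terminates because $\chi$ shrinks by a factor of at least two at each step. We obtain

$$J(p,q)=\sum_kc_kJ(p_k,q_k),\qquad \mathrm{JS}(p,q)=\sum_kc_k\mathrm{JS}(p_k,q_k),$$

with the same coefficients $c_k>0$ and with $r/12<\mathrm{JS}(p_k,q_k)\le r$. Hence, $J(p,q)\le\omega(r)\sum_kc_k\le12\,\omega(r)\,\mathrm{JS}(p,q)/r$. $\square$

**Proof of Lemma 9.** Put $\gamma=96\epsilon/r$ and $M=M_\gamma((\frac12,\frac12);(a,b))$. By Lemma 1, it suffices to prove $\langle p,M\rangle+2\epsilon\ge\underline L(p)$ for $p$ supported on $\{M<\infty\}$. On this set, let

$$\zeta=\frac{e^{-a/\gamma}}{e^{-a/\gamma}+e^{-b/\gamma}},\qquad z=2\zeta-1,\qquad \mu=\zeta p,\qquad \nu=(1-\zeta)p.$$

By (3),

$$
\langle p,M\rangle=\langle\mu,a\rangle+\langle\nu,b\rangle+\gamma\langle p,\phi(z)\rangle\ge\underline L(\mu)+\underline L(\nu)+\gamma\langle p,\phi(z)\rangle .
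$$

We are done if $\mu$ or $\nu$ is zero. Otherwise, write $\mu=\lambda p'$ and $\nu=(1-\lambda)p''$ with $p',p''\in\triangle(\mathcal Y)$. Since $2\sqrt{\lambda(1-\lambda)}\le1$,

$$
\mathrm{JS}(p',p'')\le2\big(1-\mathrm{BC}(p',p'')\big)\le2\Big(1-2\sum_y\sqrt{\mu(y)\nu(y)}\Big)=2\big\langle p,1-\sqrt{1-z^2}\big\rangle\le4\langle p,\phi(z)\rangle .
$$

Now, (4) and Lemma 3 give $\underline L(p)-\underline L(\mu)-\underline L(\nu)\le2\epsilon+\gamma\langle p,\phi(z)\rangle$, as required. $\square$

**Proof of Lemma 10.** We first combine predictions along a Knuth–Yao tree [12]. We then randomize the weights, using a finite version of the stable-weight identity behind Ruelle's cascades [19].

For a positive probability vector $\boldsymbol\xi$, we claim that

$$
c_{\boldsymbol\xi}:=M_\gamma\Big(\boldsymbol\xi;\ \big(a_i+\beta(2+\log_2(1/\xi_i))\big)_{i\in[N]}\Big)\in\Gamma. \tag{14}
$$

By continuity and the closedness of $\Gamma$, we may assume that each $\xi_i$ has a finite binary expansion $\xi_i=\sum_{l\in S_i}2^{-l}$. All these terms together sum to one. By Kraft's theorem, there is a full binary tree with one leaf of depth $l$ and label $i$ for each $l\in S_i$. Place $a_i$ at the leaves labeled $i$, and apply the hypothesis at every internal node. The root receives $c\in\Gamma$ with

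$$
e^{-c/\gamma}=\sum_i\sum_{l\in S_i}2^{-l}e^{-(a_i+\beta l)/\gamma}\ge\sum_i\xi_ie^{-(a_i+\beta\bar l_i)/\gamma},\qquad \bar l_i=\frac1{\xi_i}\sum_{l\in S_i}l\,2^{-l},
$$

by Jensen's inequality. Let $l_0=\min S_i$, so that $l_0\le1+\log_2(1/\xi_i)$. We have

$$\sum_{l\in S_i}(l-l_0-1)2^{l_0-l}\le-1+\sum_{j\ge2}(j-1)2^{-j}=0,$$

and hence $\bar l_i\le l_0+1$. This proves (14).

Let $Z_1,\dots,Z_N$ be the inverse squares of independent standard Gaussian variables. They have Laplace transform $e^{-\sqrt{2\lambda}}$. Thus, $\sum_iv_i^2Z_i$ has the law of $(\sum_iv_i)^2Z_1$ whenever all $v_i\ge0$. Take $\xi_i\propto w_i^2Z_i$. By Lemma 1, the pointwise expectation $\mathbb Ec_{\boldsymbol\xi}$ belongs to $\Gamma$.

Fix an outcome where some $a_i$ is finite, and let $\zeta_i\propto\xi_ie^{-a_i/\gamma'}$. Using this $\boldsymbol\zeta$ in (3) gives

$$
\begin{aligned}
c_{\boldsymbol\xi}&\le\sum_i\zeta_ia_i+\gamma\,\mathrm{KL}(\boldsymbol\zeta\|\boldsymbol\xi)+\beta\Big(2+\sum_i\zeta_i\log_2\frac1{\xi_i}\Big)\\
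&=M_{\gamma'}(\boldsymbol\xi;\mathbf a)+\beta\Big(2+\sum_i\zeta_i\log_2\frac1{\zeta_i}\Big).
\end{aligned} \tag{15}
$$

Since $\ln Z_1$ is integrable, the stability property yields

$$
\mathbb EM_{\gamma'}(\boldsymbol\xi;\mathbf a)=-\gamma'\,\mathbb E\ln\frac{\sum_iw_i^2e^{-a_i/\gamma'}Z_i}{\sum_iw_i^2Z_i}=M_{2\gamma'}(\mathbf w;\mathbf a).
$$

It remains to show that the expected entropy in (15) is at most two bits. Write $\zeta_i\propto v_i^2Z_i$ for a deterministic probability vector $\mathbf v$. Indices with $v_i\in\{0,1\}$ contribute nothing to the entropy. For any other index, stability shows that $\zeta_i$ has the law of $1/(1+U^2)$, where $U$ is a centered Cauchy variable with scale $(1-v_i)/v_i$. Its density $\varphi(u)$ decreases in $|u|$, whereas $\ln(1+u^2)$ increases in $|u|$. Chebyshev's association inequality under the standard Cauchy law gives

$$
\mathbb E\Big[\zeta_i\ln\frac1{\zeta_i}\Big]=\int\frac{\ln(1+u^2)\,\varphi(u)}{1+u^2}\,\mathrm du\le\int\frac{\ln(1+u^2)}{\pi(1+u^2)}\,\mathrm du\int\frac{\varphi(u)}{1+u^2}\,\mathrm du=2\ln2\cdot\mathbb E\zeta_i .
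$$

Summing over $i$ bounds the expected entropy by two bits. Therefore, $\mathbb Ec_{\boldsymbol\xi}\le M_{2\gamma'}(\mathbf w;\mathbf a)+4\beta$. $\square$

**Proof of Lemma 11.** Put $d_i=\lceil\log_N(2/w_i)\rceil$. Partition $[0,1)$ into consecutive half-open intervals $I_i$ of lengths $w_i$. Grow a tree from $[0,1)$ by dividing each interval into $N$ equal parts. Stop at an interval if it is contained in some $I_i$ or has depth $\max_id_i$.

To each leaf $Q$, assign $\sum_i(|Q\cap I_i|/|Q|)\,b_i\in\Gamma$. To each internal node, assign the function (5) formed from the predictions of its children. Let $c\in\Gamma$ be the prediction at the root.

Using the first term of (5) at every internal node gives

$$c\le\sum_iw_ib_i+\epsilon\sum_{Q\text{ internal}}|Q|.$$

Every internal node contains one of the $N-1$ division points of the partition in its interior. Thus, the last sum is at most $1+(N-1)\sum_{d\ge1}N^{-d}=2$.

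Finally, $w_i\ge2N^{-d_i}$, so $I_i$ contains an $N$-adic interval of depth $d_i$. That interval or one of its ancestors is a leaf contained in $I_i$, and this leaf is assigned $b_i$. Using the second term of (5) along the path to it gives $c\le b_i+d_i\epsilon/t$. $\square$
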